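# Undecidable convergence of a robust SQP method for mathematical programs with linear complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust sequential quadratic programming (SQP) method of Liu, Perakis and Sun is studied in exact arithmetic with zero stopping tolerance. It is shown that the method can simulate a universal machine on one fixed program with linear complementarity constraints, provided that the relaxation factor $\delta$ and the Armijo constant $\sigma$ satisfy $\delta<(1-\sigma)^2$. From the starting points that encode inputs, the method either stops at a strongly stationary point or accumulates only at feasible points that are not even weakly stationary. No algorithm can decide which case occurs. One construction has a linear objective and allows all Hessian approximations within prescribed eigenvalue bounds. A second has a nonconvex quadratic objective, uses identity Hessian approximations, and satisfies the MPEC linear independence constraint qualification at every feasible point. Both have versions for the classical line search SQP method on the componentwise formulation, with all subproblems consistent.

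**Key words:** mathematical programs with equilibrium constraints, sequential quadratic programming, global convergence, penalty parameter, undecidability

## 1. Introduction

Mathematical programs with equilibrium constraints (MPECs) are often solved by SQP methods, although they violate the constraint qualifications on which SQP theory rests. We consider the program with linear complementarity constraints (MPCC)

$$\min f(x,y) \tag{1.1}$$

$$\text{s.t. } Cx+Dy\le c,\quad Ax+By=b,\quad Nx+My-w=q, \tag{1.2}$$

$$0\le w\perp y\ge 0. \tag{1.3}$$

Scholtes [16] relaxed complementarity to $y\circ w\le\tau e$. He proved that limits of KKT points of the relaxed problems are C-stationary, and hence weakly stationary, under the MPEC linear independence constraint qualification (MPEC-LICQ). Fletcher et al. [9] studied local convergence of SQP, and Anitescu [2] studied global convergence of an elastic mode.

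Liu, Perakis and Sun [12] take one SQP step for each value of $\tau$. Following Burke and Han [6], they keep the subproblem consistent by first minimizing the linearized violation. Their analysis has two cases. For bounded penalty parameters, feasible limit points are asserted to be strongly stationary [12, Theorem 5.5]. For unbounded penalty parameters, only infeasible limit points are described [12, Theorem 5.8].

One would like to improve these results by telling from the data which case occurs, by bounding the penalty parameter in the first case, and by obtaining some stationarity in the second. We show that all three are impossible in general. Our proofs use neither of the two theorems.

The mechanism can be seen in the system

$$y_1+w_2\ge1,\qquad 0\le w\perp y\ge0. \tag{1.4}$$

For small $s>0$, the point $(y_1,w_1,y_2,w_2)=(1-s,s,1,s)$ is nearly feasible. Linearizing $y\circ w\le0$ there gives

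$$sy_1'+(1-s)w_1'\le s(1-s),\qquad sy_2'+w_2'\le s.$$

The only nonnegative solution with $y_1'+w_2'\ge1$ is $(1-s,0,0,s)$. An arbitrarily small violation thus forces a step of length about one, and the number $s$ survives the step. We chain such steps together and compute with the numbers that survive.

Our results assume exact arithmetic, zero stopping tolerance and $\delta<(1-\sigma)^2$. The values $\delta=0.1$ and $\sigma=0.01$ used in [12] satisfy this inequality.

1. On one fixed MPCC with a linear objective, the method simulates a universal machine. This holds for all Hessian approximations within prescribed eigenvalue bounds, and from a relatively open set of starting points for each input (Theorem 4.4).
2. With a quadratic objective and identity Hessian approximations, the simulation needs only twelve complementarity pairs, and the MPEC-LICQ holds at every feasible point (Theorem 5.2).
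3. Apart from the open sets, both results also hold without relaxation and with all linearizations consistent. The method is then the classical line search SQP method.
4. Convergence, boundedness of the penalty parameters and existence of a stationary limit point are undecidable. For runs that terminate, neither the iteration count nor the last penalty parameter has a computable bound (Corollary 6.1).

Several failures of related methods are known. Chamberlain [7] gave examples of cycling in nonlinear programming. Wächter and Biegler [18] showed that linearized constraints and bounds can defeat a class of interior point methods regardless of the objective, and we borrow this point of view. Inconsistent linearizations arbitrarily near an MPEC solution appear in [9]. Recent examples of limits that are not strongly stationary are discussed in [3, 14].

On the computational side, predicting the simplex and Lemke–Howson methods is PSPACE-complete [8, 10]. Convergence of Newton's method is undecidable in the real-number model [5], and learning dynamics in games can be Turing complete [1]. The simulation of machines by piecewise linear maps is also known [4, 17], and Section 3 adapts it. The new step is to make the SQP iteration for a fixed problem, including its line search and penalty update, carry out such a map. We know of no earlier undecidability result of this kind for SQP.

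Section 2 states the algorithm and Section 3 constructs the recurrence to be simulated. Sections 4 and 5 give the two problems. The consequences are drawn in Section 6.

We write $z=(x,y,w)$ and let $\mathcal G$ be the polyhedron defined by (1.2) and $y,w\ge0$. The letters naming the data in (1.2) are free for other uses below. The symbol $\circ$ denotes the componentwise product, $e$ the vector of ones, $e_i$ a unit vector, and $(\cdot)_+$ the positive part.

## 2. The algorithm

For an iterate $z\in\mathcal G$, a parameter $\tau\ge0$ and a trial point $z'$, define

$$L(z')=w\circ y'+y\circ w'-y\circ w-\tau e,$$

$$R(z')=\|L(z')_+\|_1,\qquad v(z')=\|(y'\circ w'-\tau e)_+\|_1 .$$

We call the components of $L$ the *residuals* of the complementarity pairs. A subscript $k$ means that $z=z^k$ and $\tau=\tau_k$.

**Algorithm 2.1** Choose $z^0\in\mathcal G$, $\tau_0\ge0$, $\rho_0>0$, $\delta\in(0,1)$ and $\sigma\in(0,\frac12)$. For $k=0,1,\dots$, let $\tau_k=\delta^k\tau_0$ and perform the following steps.

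*Step 1.* Find a minimizer $\tilde z$ of $R_k$ on $\mathcal G$. Put $\pi_k=v_k(z^k)-R_k(\tilde z)$.

*Step 2.* Let $d^k$ minimize $\psi_k(d)=\nabla f(z^k)^\top d+\frac12d^\top H_kd$ subject to

$$z^k+d\in\mathcal G,\qquad L_k(z^k+d)\le L_k(\tilde z)_+. \tag{2.1}$$

Stop if $d^k=0$ and $z^k$ is feasible for the MPCC.

*Step 3.* Choose $\rho_{k+1}\ge\rho_k$ such that $\psi_k(d^k)\le\rho_{k+1}\pi_k$.

*Step 4.* Let $\phi=f+\rho_{k+1}v_k$. Backtrack from $\alpha=1$ until

$$\phi(z^k+\alpha d^k)\le\phi(z^k)+\sigma\alpha\big(\nabla f(z^k)^\top d^k-\rho_{k+1}\pi_k\big), \tag{2.2}$$

and set $z^{k+1}=z^k+\alpha d^k$.

For $\tau_0>0$ this is Algorithm 3.3 of [12] with zero tolerance, which is the setting of its convergence theory. We allow any penalty update that satisfies Step 3, including the one in [12]. As in [12], we assume

$$\gamma_2I\preceq H_k\preceq\gamma_1I \tag{2.3}$$

for constants $\gamma_1\ge\gamma_2>0$.

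If $\tau_0=0$ and $R_k(\tilde z)=0$ for all $k$, the algorithm is the classical SQP method with an $\ell_1$ merit function, applied to the formulation $y\circ w\le0$. In all cases, every point $z^k+d$ satisfying (2.1) minimizes $R_k$ on $\mathcal G$.

We use the standard stationarity concepts [15].

**Definition 2.2** *A feasible point $z^*$ is weakly stationary if it is a KKT point of $f$ on the subset of $\mathcal G$ where all zero components of $(y^*,w^*)$ are fixed at zero. It is strongly stationary if this remains true when only the partners of positive components are fixed at zero.*

In particular, weak stationarity requires the multipliers of positive components to vanish. This usual requirement is not printed in [12, Definition 4.1(2)]. A feasible KKT point of $f$ on $\mathcal G$ is strongly stationary. The MPEC-LICQ means that the gradients of the equations and active inequalities defining $\mathcal G$ are linearly independent.

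**Remark 2.3** For $\Gamma>0$, replace $\mathcal G$, $f$, $z^0$ and $\tau_0$ by $\Gamma\mathcal G$, $\Gamma^2f(\cdot/\Gamma)$, $\Gamma z^0$ and $\Gamma^2\tau_0$. This multiplies the iterates by $\Gamma$ and leaves $H_k$, $\rho_k$ and the stepsizes unchanged. It therefore suffices to construct examples that work for all sufficiently small $\tau_0$.

## 3. A piecewise linear recurrence

A two-counter machine has counters $n_1,n_2\in\{0,1,\dots\}$ and instructions labeled $0,\dots,Q$. Instruction $0$ halts. Every other instruction is of one of two kinds:

- It changes the counters by at most one and goes to a fixed label.
- It branches according to whether a given counter is zero.

Decrements are guarded by tests, so the counters never become negative.

By Minsky's theorem [13], there is a machine $\mathcal M$ for which it is undecidable whether the run from label $1$ and counters $(\nu,0)$ halts. Let $k_\nu\le\infty$ be the number of steps in this run. Adding idle instructions, we may assume $k_\nu\ge3$.

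**Lemma 3.1** *Let $\theta,\varepsilon\in(0,1)$ be rational. There are a rational $p\times p$ matrix $T$ with $Te=0$ and rational vectors $\bar\xi(\nu)\ge0$, computable from $\nu$ and with first component one, having the following property. If $\xi^0\ge0$ is sufficiently close to $\bar\xi(\nu)$ and*

$$\xi^{k+1}=(T\xi^k)_+, \tag{3.1}$$

*then $\|\theta^{-k}\xi^k-e_1\|_1\le\varepsilon$ for $k<k_\nu$, and $\xi^{k_\nu}=0$ when $k_\nu<\infty$.*

*Proof.* A *code* of the configuration $(q,n_1,n_2)$ is a vector $\chi=(\beta,X_1,X_2)$ in which $\beta=(\beta_0,\dots,\beta_Q)$ is the indicator of $q$ and $2^{n_i}X_i\in(0.7,0.8)$.

We define a map $F(\chi)=(\beta^+,X_1^+,X_2^+)$. Associate with each transition out of label $q$ the number

$$\omega=\begin{cases}3\beta_q-1&\text{for an unconditional transition},\\ 10(\beta_q+X_i)-16&\text{for the branch } n_i=0,\\ 10(\beta_q-X_i)-4&\text{for the branch } n_i>0.\end{cases}$$

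Let $\beta^+_{q'}$ be the sum of $\omega_+-(\omega-1)_+$ over the transitions into $q'$. At a code, $\omega>1$ for the transition that is taken and $\omega<0$ for all others.

For $\mu\in\{\frac12,1,2\}$, let $Q_{i\mu}$ be the set of nonhalting instructions that multiply $2^{-n_i}$ by $\mu$. Put

$$X_i^+=\sum_\mu\Big(\mu X_i-2\sum_{q\notin Q_{i\mu}}\beta_q\Big)_+ .$$

At a nonhalting code, the argument for the correct $\mu$ equals $\mu X_i$, and the other two arguments are negative.

All these inequalities are strict. Hence $F$ maps a neighborhood of any code of a nonhalting configuration in the run into the set of codes of its successor. Moreover, $F(\chi)=P\,S(\chi)_+$ for a rational matrix $P$ and a rational affine map $S$, and $S(\chi)<0$ at halting codes.

Choose a rational $\varepsilon'>0$ such that $\varepsilon'\|S(\chi)_+\|_1\le\varepsilon/2$ whenever $\|\chi\|_\infty\le2$. Write $\xi=(s,\eta,o)$ with scalars $s$ and $o$, and define

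$$\chi(\xi)=\frac{P(\eta-oe)}{\varepsilon'(s-o)},\qquad T\xi=\theta(s-o)\big(1-2\beta_0,\ \varepsilon'S(\chi(\xi)),\ 0\big),$$

where $\beta_0$ is the halting component of $\chi(\xi)$. The denominator cancels, so $T$ is linear, and $Te=0$. Let $\bar\xi(\nu)=(1,\varepsilon'S(\bar\chi)_+,0)$, where $\bar\chi$ is the code of the initial configuration with $X_1=\frac34 2^{-\nu}$ and $X_2=\frac34$.

If $s>o$ and $\beta_0<\frac12$, then

$$\chi\big((T\xi)_+\big)=F(\chi(\xi))/(1-2\beta_0).$$

For $\xi^0$ near $\bar\xi(\nu)$, the vector $\chi(\xi^0)$ is near a code of the configuration after one step. Thus $\chi(\xi^1)$ is near a code of the configuration after two steps, and its halting component is exactly zero. By induction, $\chi(\xi^k)$ is a code of the configuration after $k+1$ steps for $2\le k<k_\nu$.

It follows that $\xi^k_1=\theta^{k-1}\xi^1_1$ for $1\le k<k_\nu$, where $\xi_1^1$ is close to $\theta$. The estimate now follows from the choice of $\varepsilon'$. At a halting code we have $T\xi\le0$, which gives the last assertion. ■

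From now on we assume $\delta<(1-\sigma)^2$. This is no restriction when $\tau_0=0$. Fix rational numbers $\theta$ and $\varepsilon\in(0,\frac13]$ with

$$\sqrt\delta\le\theta,\qquad \theta':=\theta\,\frac{1+\varepsilon}{1-\varepsilon}<1-\sigma,$$

and take $T$ from Lemma 3.1.

Since (3.1) is positively homogeneous, we may start it at or near $\bar s\,\bar\xi(\nu)$, where $\bar s>0$ is a small rational number chosen last. By Remark 2.3 we may assume $\tau_0\le\bar s^2/4$. With $s_k=\xi^k_1$, we then have for $k<k_\nu$

$$0<s_k\le\|\xi^k\|_1\le2s_k\le3\bar s\theta^k,\qquad \|\xi^{k+1}\|_1\le\theta's_k,\qquad \tau_k\le s_k^2. \tag{3.2}$$

Constants in $O(\cdot)$ and in the phrase "sufficiently small" never depend on $k$, $\nu$ or $\bar s$.

**Definition 3.2** *An MPCC with rational data and compact $\mathcal G$ simulates $\mathcal M$ if there are rational points $z^0(\nu)\in\mathcal G$, computable from $\nu$, from which Algorithm 2.1 is well defined, takes only unit steps, and behaves as follows.*

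*(a) If $k_\nu<\infty$, it stops at a strongly stationary point after at least $k_\nu$ iterations.*

*(b) If $k_\nu=\infty$, it neither stops nor converges. All its limit points are feasible, and none is weakly stationary.*

*(c) There is $c>0$, independent of $\nu$, such that $\rho_{k+1}\ge c\,\theta^{-k}$ for $1\le k<k_\nu$.*

## 4. A problem with a linear objective

In this section the index $j$ is taken modulo $4$. The variables are scalars $t,u_j,g_j,h_j$ and vectors $r_j,a_j\in\mathbb R^p$. The weights $u_j$ mark the current phase, $r_j$ holds the data, and $a_j$ receives a copy of them. Consider

$$\min\ f=\Lambda\Big(\sum_je^\top r_j-t\Big) \tag{4.1}$$

$$\text{s.t. } u_j\ge0,\quad \sum_ju_j=1,\quad 0\le t\le1, \tag{4.2}$$

$$0\le r_j\le u_je,\quad 0\le a_j\le u_{j+1}e,\quad r_j+a_j\le(1-t)e,\quad r_{j+1}\ge Ta_j, \tag{4.3}$$

$$g_j\ge u_j,\quad h_j\ge0,\quad g_j+h_j\le6(1-u_{j-1}), \tag{4.4}$$

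$$h_j+g_{j-1}=1+t+u_{j+2}+u_{j+3}+\ell(r_j,a_j,r_{j+1}), \tag{4.5}$$

$$g_j\perp(r_{j,i}+a_{j,i})\quad(i=1,\dots,p),\qquad h_j\perp r_{j,1}. \tag{4.6}$$

Here $\Lambda$ is a large rational number. With $K=1+\max_i\|Te_i\|_1$, the linear form $\ell$ is

$$\ell(r,a,r')=\begin{cases}e^\top r'-Ke^\top a-6Ke_1^\top r&\text{if }\tau_0>0,\\ -e^\top(r+a)&\text{if }\tau_0=0.\end{cases}$$

This problem has the form (1.1)–(1.3): let $x$ contain the variables above, and let $y$ and $w$ be the left and right members of (4.6). Its polyhedron $\mathcal G$ is compact. The problem is invariant under the shift $j\mapsto j+1$, so the lemmas below apply in every phase.

Let $Z_0(\xi,a,\lambda)$ be the point with $t=0$, $u_0=1$, $r_0=\xi$, $a_3=a$, all other $u_j,r_j,a_j$ zero, and

$$(g_0,\dots,g_3)=(2,0,\lambda,0),$$

$$(h_0,\dots,h_3)=\big(1+\ell(\xi,0,0),\ 0,\ 2,\ 1+\ell(0,a,\xi)-\lambda\big).$$

Define $Z_j$ by adding $j$ to all phase indices. Substitution shows that $Z_j(\xi,a,\lambda)\in\mathcal G$ if $\xi,a,\lambda$ are nonnegative and sufficiently small and $\xi\ge Ta$. Conversely, (4.3)–(4.5) give

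$$z'\in\mathcal G,\quad t'=0,\quad u_1'=1,\quad g_0'=0\quad\Longrightarrow\quad z'=Z_1(r_1',a_0',g_3'). \tag{4.7}$$

The first lemma shows that, with relaxation, the linear program alone determines the step.

**Lemma 4.1** *Suppose $\tau_0>0$. Let $z^*=Z_0(\xi,a,\lambda)\in\mathcal G$ with $\xi,a,\lambda$ sufficiently small, and assume*

$$0<\xi_1<\|a\|_\infty,\qquad\|\xi\|_1\le2\xi_1,\qquad0<\tau\le\xi_1^2.$$

*For every iterate $z\in\mathcal G$ in some neighborhood of $z^*$, the unique minimizer of $R$ on $\mathcal G$ is $\hat z=Z_1(\hat r,\hat a,\hat\lambda)$, where*

$$\hat a=r_0+a_0+\frac{\tau}{g_0}e,\qquad\hat r=\big(T(r_0+a_0)\big)_+,\qquad\hat\lambda=g_3+\frac{\tau}{\|r_3+a_3\|_\infty}.$$

*For $z=z^*$, the minimum is $O(\xi_1^2)$.*

*Proof.* Put $s=r_{0,1}$ and $\zeta=\|r_3+a_3\|_\infty$. Near $z^*$ we have $0<s<\zeta$, $6Ks<h_0$ and $2Ks<g_0$. Since $Te=0$, we have $\hat r=(T\hat a)_+$, and so $\hat z\in\mathcal G$.

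The residuals of the pairs containing $g_0$ form the vector

$$J(z')=g_0(r_0'+a_0'-\hat a)+g_0'(r_0+a_0), \tag{4.8}$$

which vanishes at $\hat z$. The residuals of the pairs containing $g_3$ are nonpositive at $\hat z$. At any $z'\in\mathcal G$, one of them is at least $\zeta(g_3'-\hat\lambda)$.

Let $E$ be the residual of the pair $(h_0,r_{0,1})$. For $z=z^*$,

$$E(\hat z)=s\Big(e^\top\hat r-Ke^\top\xi-\frac{Kp\tau}2-\frac\tau\zeta+6Ks\Big)-\tau .$$

This is $O(s^2)$, and it is at least $(3K-2)s^2>0$ when $ps\le2$. For $z=z^*$, every remaining residual equals $-\tau$ at $\hat z$. These strict signs persist for $z$ near $z^*$. Therefore $R(\hat z)=E(\hat z)$.

Now let $z'\in\mathcal G$ and $\Delta=a_0'-\hat a$. By (4.5),

$$E(z')-E(\hat z)=s\big[t'+u_2'+u_3'-(g_3'-\hat\lambda)+e^\top(r_1'-\hat r)-Ke^\top\Delta\big]+(h_0-6Ks)r'_{0,1}. \tag{4.9}$$

Since $r_1'\ge(Ta_0')_+$, the definition of $K$ gives

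$$e^\top(r_1'-\hat r)\ge\|r_1'-(Ta_0')_+\|_1-(K-1)\|\Delta\|_1 .$$

The residuals described above also give

$$R(z')\ge E(z')+2Ks\|\Delta_+\|_1+\zeta(g_3'-\hat\lambda)_+ .$$

Combining these relations and using $2\|\Delta_+\|_1-e^\top\Delta=\|\Delta\|_1$, we obtain

$$R(z')-R(\hat z)\ge s\big[t'+u_2'+u_3'+\|r_1'-(Ta_0')_+\|_1+\|\Delta\|_1\big]+\min\{s,\zeta-s\}\,|g_3'-\hat\lambda|. \tag{4.10}$$

Thus $\hat z$ is a minimizer.

At any minimizer $z'$, all terms on the right of (4.10) vanish. Then (4.9) gives $E(z')\ge R(\hat z)$, so no other residual is positive. The first component of (4.8) now forces $g_0'=0$. By (4.4), $u_0'=0$, and hence $u_1'=1$. Implication (4.7) gives $z'=\hat z$. ■

In the next two lemmas we use the fact that the quadratic term of $\psi_k$, as a function of $z^k+d\in\mathcal G$, is Lipschitz with constant $\gamma_1\operatorname{diam}\mathcal G$. The required size of $\Lambda$ depends only on $\gamma_1$ and the constraints.

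**Lemma 4.2** *Suppose $\tau_0=0$ and $\Lambda$ is sufficiently large. Let $z=Z_0(\xi,a,0)\in\mathcal G$ with $\xi,a$ sufficiently small, $\xi_1>0$ and $a\ne0$. Then the linearized constraints are consistent, and Step 2 gives $z+d=Z_1((T\xi)_+,\xi,0)$.*

*Proof.* The stated point, call it $\hat z$, lies in $\mathcal G$ and satisfies $L(\hat z)=0$.

Let $z'\in\mathcal G$ satisfy $L(z')\le0$. The pairs containing $g_3$ force $g_3'=0$. The pairs containing $g_0$ and $h_0$ then give

$$2(r_0'+a_0'-\xi)+g_0'\xi\le0,$$

$$\xi_1\big[t'+u_2'+u_3'+e^\top(\xi-r_0'-a_0')\big]+h_0r'_{0,1}\le0 .$$

By the first inequality, all terms in the second are nonnegative, so they vanish. Hence $r_0'+a_0'=\xi$ and $g_0'=0$. By (4.4) and (4.7), $z'=Z_1(r',\xi,0)$ for some $r'\ge(T\xi)_+$.

We have $f(z')-f(\hat z)=\Lambda\|r'-(T\xi)_+\|_1$, whereas $\|z'-\hat z\|=O(\|r'-(T\xi)_+\|_1)$. Thus $\hat z$ solves the subproblem for large $\Lambda$. ■

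**Lemma 4.3** *Suppose $\Lambda$ is sufficiently large. From an iterate $z=Z_0(0,a,\lambda)\in\mathcal G$, the algorithm takes one unit step to a global minimizer and stops there.*

*Proof.* The point $z$ is complementary. Hence the minimum in Step 1 is zero, and $L(z')\le0$ only imposes upper bounds on individual components of $y'$ and $w'$. Let $\mathcal F$ be the set of points of $\mathcal G$ that satisfy these bounds. It contains the point $z^\#$ given by

$$t=1,\quad u_0=1,\quad r_j=a_j=0\ \text{ for all } j,\quad g=(3,0,0,0),\quad h=(2,0,3,2).$$

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the constraint violation, with a constant that depends only on the coefficient matrix. Absent upper bounds may be replaced by large ones, so the matrix here is fixed. Thus, with $C_0$ independent of $z$ and $\tau$,

$$\operatorname{dist}\big(z',\mathcal F\cap\{t=1\}\big)\le C_0(1-t')\qquad(z'\in\mathcal F).$$

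By (4.3), points of $\mathcal G$ with $t=1$ have $w=0$ and $f=-\Lambda$. On all of $\mathcal G$ we have $f(z')+\Lambda\ge\Lambda(1-t')$. If $\Lambda>C_0\gamma_1\operatorname{diam}\mathcal G$, the solution of the subproblem therefore has $t'=1$.

Step 3 can be satisfied because $\psi(d)\le0$. The unit step is accepted because $f$ is linear and both endpoints are feasible. The new point minimizes $f$ on all of $\mathcal G$, so the next direction is zero. ■

**Theorem 4.4** *Let $\tau_0\ge0$, $\delta<(1-\sigma)^2$ and $\gamma_1\ge\gamma_2>0$ be given. There is an MPCC with a linear objective that simulates $\mathcal M$ for every choice of matrices satisfying (2.3). The terminating runs end at global minimizers. Moreover:*

*(i) If $\tau_0>0$, the conclusions hold for all starting points in a neighborhood of $z^0(\nu)$ relative to $\mathcal G$.*

*(ii) If $\tau_0=0$, all linearizations in these runs are consistent.*

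*Proof.* Take problem (4.1)–(4.6), with $\Lambda$ as in the lemmas, and put

$$z^0(\nu)=Z_0\big(\bar s\,\bar\xi(\nu),\ 2\bar se,\ 0\big).$$

This point belongs to $\mathcal G$ because $Te=0$. We prove by induction that, for $1\le k\le k_\nu$,

$$z^k=Z_k(\xi^k,a^k,\lambda_k),\qquad a^k\ge\xi^{k-1},\qquad \|a^k\|_1+\lambda_k=O(s_{k-1}), \tag{4.11}$$

with $\lambda_k=0$ when $\tau_0=0$.

Let $k<k_\nu$. By (3.2), either Lemma 4.1 or Lemma 4.2 applies at $z^k$. It shows that $z^k+d^k$ has the form (4.11) with index $k+1$. It remains to check Steps 3 and 4.

At $Z_j(\xi,a,\lambda)$, the only complementarity products that can be nonzero are $2\xi_i$ and $h_j\xi_1$, where $1-O(\|\xi\|_1)\le h_j\le1$. Hence

$$v_k(z^k)\ge3s_k-O(s_k^2),\qquad v_k(z^k+d^k)\le3\theta's_k,\qquad R_k(z^k+d^k)=O(s_k^2).$$

For small $\bar s$, these estimates and (3.2) give

$$\pi_k>0,\qquad v_k(z^k+d^k)<(1-\sigma)v_k(z^k),\qquad \nabla f^\top d^k<0. \tag{4.12}$$

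Thus Step 3 is well defined. Since $f$ is linear and $\pi_k\le v_k(z^k)$, inequality (2.2) holds with $\alpha=1$ for every positive penalty parameter. This proves (4.11).

The change in the weights $u_j$ gives $\|d^k\|^2\ge2$. Hence $\psi_k(d^k)\ge\gamma_2-\Lambda\|\xi^k\|_1\ge\gamma_2/2$ for small $\bar s$. Since $\pi_k\le3\|\xi^k\|_1\le9\bar s\theta^k$, Step 3 yields property (c) of Definition 3.2.

If $k_\nu<\infty$, then $\xi^{k_\nu}=0$, and Lemma 4.3 gives property (a).

If $k_\nu=\infty$, the limit points are the four feasible points $Z_j(0,0,0)$. Along the segment from $Z_0(0,0,0)$ to $z^\#$, all zero components of $(y,w)$ stay zero and $f$ decreases linearly. So this point is not weakly stationary, and by symmetry neither are the other three. This proves property (b).

For (i), start from a nearby point of $\mathcal G$ and put $\xi^0=r_0+a_0$. Lemma 4.1 gives the first trial point, which depends continuously on the start. The strict inequalities (4.12) persist for $k=0$, so (4.11) holds for $k=1$. Lemma 3.1 allows the perturbed vector $\xi^0$, and the induction continues unchanged. Assertion (ii) follows from Lemmas 4.2 and 4.3. ■

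## 5. A problem satisfying the MPEC-LICQ

The limit points in Section 4 violate the MPEC-LICQ, so [12] would call them singular stationary points. We now remove this explanation of the failure. The multiplication by $T$ is moved from the constraints into the objective.

In this section $j$ is taken modulo $6$. The independent variables are scalars $t,g_j$ and vectors $r_j\in\mathbb R^{p+1}$, whose components are numbered $0,\dots,p$. Put

$$b_j=r_{j,0},\qquad a_j=r_{j,1},\qquad h_j=1+t-g_{j-1}-a_j-\kappa b_j,$$

where $\kappa=3$ if $\tau_0>0$ and $\kappa=0$ if $\tau_0=0$. The constraints are

$$0\le t\le1,\qquad 0\le r_j\le3e,\qquad g_j\ge0,\qquad h_j\ge0, \tag{5.1}$$

$$g_j\perp a_j,\qquad h_j\perp b_j. \tag{5.2}$$

When these are written in the form (1.2)–(1.3), each sign constraint is listed only once. The polyhedron $\mathcal G$ is compact.

Define $\bar T(b,\xi)=((T\xi)_1,T\xi)$. Let $\mathcal D$ be the set of unordered pairs $\{i,j\}$ with $i-j\in\{2,3,4\}$ modulo $6$. The objective is

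$$f=-2t-2\Big(\sum_jg_j\Big)^2+12\sum_{\{i,j\}\in\mathcal D}g_ig_j+\sum_j\Big[g_je^\top(r_j+r_{j-1}+r_{j-2})-r_{j+1}^\top\bar Tr_j\Big]. \tag{5.3}$$

**Lemma 5.1** *The MPEC-LICQ holds at every feasible point of (5.1)–(5.2).*

*Proof.* Eliminate the equations that define $y$ and $w$. The active constraints are then coordinate bounds, at most one for each coordinate, and some of the equations $h_j=0$.

If $h_j=0$, then $g_{j-1}+a_j+\kappa b_j=1+t\in[1,2]$. So some coordinate with a nonzero coefficient in this sum lies in $(0,2]$. It has no active bound and occurs in no other $h_i$. The active gradients are therefore linearly independent. ■

**Theorem 5.2** *Let $\tau_0\ge0$ and $\delta<(1-\sigma)^2$. There is an MPCC with a quadratic objective and twelve complementarity pairs that satisfies the MPEC-LICQ at every feasible point and simulates $\mathcal M$ with $H_k=I$. If $\tau_0=0$, all linearizations in these runs are consistent.*

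*Proof.* We first normalize the metric. For directions $d$ that respect the equations, $\|d\|^2$ is a quadratic form in the independent variables with an integer matrix $G$. For a large integer $\mu$, the matrix $\mu I-G$ is diagonally dominant. Its quadratic form is then a sum of squares of coordinates and of sums or differences of two coordinates, with repetitions allowed.

Append each of these linear forms to $x$ as a new variable defined by an equation, and multiply $f$ by $\mu$. This preserves the MPEC-LICQ. After dividing $\psi_k$, $\phi$ and $\rho_k$ by $\mu$, we may work with (5.3) and the Euclidean norm of the independent variables. Step 2 then projects the *target* $z-\nabla f(z)$ onto the set defined by (2.1).

*The states.* Let $Y_0(\xi,a,\lambda)$, for scalars $a$ and $\lambda$, be the point with

$$g_0=1,\qquad g_4=\lambda,\qquad r_0=(\xi_1,\xi),\qquad a_5=a,$$

and all other independent coordinates zero. Define $Y_j$ by shifting the phase indices, under which the problem is invariant. These points lie in $\mathcal G$ for small nonnegative arguments.

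We have

$$\nabla_{r_j}f=(g_j+g_{j+1}+g_{j+2})e-\bar Tr_{j-1}-\bar T^\top r_{j+1}.$$

Suppose the arguments of $Y_0$ are $O(\bar s)$. For small $\bar s$, the target at $Y_0(\xi,a,\lambda)$ has the following components:

| Component | Target |
|---|---|
| $t$ | $2$ |
| $(g_0,\dots,g_5)$ | $(5,4,-8,-8,-8,4)+O(\bar s)$ |
| $r_1$ | $((T\xi)_1,T\xi)$ |
| $r_2,\ r_3$ | $-\lambda e$ |
| $r_0,\ r_4,\ r_5$ | $-e+O(\bar s)$ |

*The subproblems before halting.* Let $z=Y_0(\xi,a,\lambda)$ with $0<s:=\xi_1<a$ and $\tau\le s^2$. Put

$$\hat a=s+\tau,\qquad\hat\lambda=\tau/a,\qquad\hat z=Y_1\big((T\xi)_+,\hat a,\hat\lambda\big).$$

The residuals of the pairs $(g_0,a_0)$, $(g_5,a_5)$ and $(h_0,b_0)$ at $z'$ are

$$J=sg_0'+a_0'-\hat a,\qquad B=a(g_5'-\hat\lambda),$$

$$E=\hat E+st'+s^2g_0'+(h_0-\kappa s)b_0'-sJ-\frac saB,$$

where $\hat E=s(\kappa s-\tau-\hat\lambda)-\tau$. If $\tau_0=0$, then $\hat E=0$. Otherwise $\kappa=3$ and $0\le\hat E\le3s^2$.

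For every $z'\in\mathcal G$,

$$R(z')\ge\hat E+st'+s^2g_0'+(h_0-\kappa s)b_0'+(J_+-sJ)+\Big(B_+-\frac saB\Big). \tag{5.4}$$

Since $h_0>\kappa s$ and $s,s/a\in(0,1)$, all terms after $\hat E$ are nonnegative. At $\hat z$ we have $J=B=0$ and $E=\hat E$, and the other nine residuals equal $-\tau$. Thus the minimum of $R$ is $\hat E$, and every minimizer satisfies

$$t'=g_0'=b_0'=0,\qquad a_0'=\hat a,\qquad g_5'=\hat\lambda. \tag{5.5}$$

Every minimizer has $E=\hat E$ and no other positive residual. Hence (2.1) defines the whole set of minimizers, whichever $\tilde z$ is selected.

This set contains $\hat z$. It lies in the box defined by (5.5), nonnegativity and $g_1'\le1$, where the last bound follows from $h_2'\ge0$. By the table, the projection of the target onto this box is $\hat z$. Therefore $z+d=\hat z$.

*The line search before halting.* Start from $z^0(\nu)=Y_0(\bar s\,\bar\xi(\nu),2\bar s,0)$. Suppose that $k<k_\nu$ and $z^k=Y_k(\xi^k,a,\lambda)$, with $a>s_k$ and $a,\lambda=O(\bar s)$. Up to $O(\bar s)$, the direction just found lowers $g_k$ by one and raises $g_{k+1}$ by one. Consequently,

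$$\nabla f(z^k)^\top d^k=O(\bar s),\qquad f(z^k+d^k)-f(z^k)=O(\bar s),\qquad \psi_k(d^k)=1+O(\bar s).$$

Moreover,

$$v_k(z^k)=2s_k-O(s_k^2),\qquad \pi_k=2s_k-O(s_k^2)>0,\qquad v_k(z^k+d^k)\le2\theta's_k .$$

Step 3 gives $\rho_{k+1}v_k(z^k)\ge\rho_{k+1}\pi_k\ge\frac12$, which yields property (c). It also gives

$$\rho_{k+1}\big[v_k(z^k)-v_k(z^k+d^k)-\sigma\pi_k\big]\ge\tfrac12(1-\sigma-\theta')-O(\bar s).$$

For small $\bar s$ this exceeds $f(z^k+d^k)-f(z^k)-\sigma\nabla f(z^k)^\top d^k$. So the unit step is accepted, and

$$z^{k+1}=Y_{k+1}\big(\xi^{k+1},\ s_k+\tau_k,\ \tau_k/a\big).$$

Since $s_k+\tau_k>s_{k+1}$ and $\tau_k/a\le s_k$, the induction continues.

*The case $k_\nu=\infty$.* The limit points are the six feasible points $Y_j(0,0,0)$. At such a point, increase $t$ and $g_j$ at unit rate. This keeps every zero component of $(y,w)$ at zero and stays in $\mathcal G$. The directional derivative of $f$ is $-6$, which proves property (b).

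*The case $k_\nu<\infty$.* After a shift of indices, the algorithm reaches the feasible point $Y_0(0,a,\lambda)$, with $\tau/a=O(\bar s)$. The set (2.1) lies in the box

$$0\le t'\le1,\qquad0\le g_j'\le2,\qquad r_j'\ge0, \tag{5.6}$$

with the additional bound $g_5'\le\tau/a$. By the table, the projection of the target onto this box is

$$t'=1,\qquad g'=(2,2,0,0,0,\tau/a),\qquad r_j'=0\ \text{ for all }j.$$

This point is feasible and satisfies (2.1), so it solves the subproblem. Along its direction, $\frac12d^\top\nabla^2f\,d=-18+O(\bar s)<0$. Hence the unit step is accepted.

At the new point, the targets of $t,g_0,g_1$ exceed their upper bounds in (5.6), and all other targets are nonpositive. The next step therefore only sets $g_5$ to zero, if it is not zero already. It is accepted because $f$ is concave in $g_5$. In both steps $\psi(d)\le0$, so Step 3 can be satisfied.

The resulting feasible point is the projection of its own target onto (5.6), and this box contains $\mathcal G$. It is thus a KKT point of $f$ on $\mathcal G$, and the algorithm stops there. This proves property (a). When $\tau_0=0$, the minimum in Step 1 was zero throughout. ■

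## 6. Limits of global convergence results

We regard a terminating run as convergent, with its last iterate as its limit point.

**Corollary 6.1** *Assume $\delta<(1-\sigma)^2$, and fix any rule for Step 3. Take either the problem of Theorem 4.4 with any rule producing matrices that satisfy (2.3), or the problem of Theorem 5.2 with $H_k=I$. No algorithm decides, from a rational starting point, any one of the following properties of Algorithm 2.1:*

*(i) it terminates;*

*(ii) its iterates converge;*

*(iii) its penalty parameters are bounded;*

*(iv) it has a weakly stationary limit point;*

*(v) it has a strongly stationary limit point.*

*Furthermore, no computable function of the starting point bounds the iteration counts of all terminating runs. The same is true of their last penalty parameters.*

*Proof.* By Definition 3.2, each of (i)–(v) holds for the run from $z^0(\nu)$ if and only if $k_\nu<\infty$. This proves undecidability.

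A computable bound on the iteration count would bound every finite $k_\nu$, by property (a). A computable bound on the last penalty parameter would do the same, by property (c) and the monotonicity of $\rho_k$. Running $\mathcal M$ for that many steps would then decide whether it halts. ■

Thus no decidable condition on the problem and the starting point is equivalent to the bounded-penalty hypothesis of [12, Theorem 5.5]. Nor can [12, Theorem 5.8] be completed by asserting that feasible limit points are strong, weak or singular stationary points, in the sense used here. In the infinite runs of Theorem 5.2, no limit point is of any of these types. The problems themselves can be solved by enumerating finitely many linear or quadratic programs, so the undecidability belongs to the iteration.

The results have the following limits. They concern exact arithmetic and zero tolerance; with a positive tolerance the method of [12] eventually stops reducing $\tau$, and our argument no longer applies. The limit points constructed here are degenerate, which the setting of [12] permits. We prove nothing for $\delta\ge(1-\sigma)^2$ with $\tau_0>0$, for the aggregated constraint $y^\top w\le0$, or for elastic methods whose steps need not minimize the linearized violation.

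## References

[1] G.P. Andrade, R. Frongillo and G. Piliouras, *No-regret learning in games is Turing complete*, Proc. ACM Conference on Economics and Computation, 2023.

[2] M. Anitescu, *Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints*, SIAM J. Optim., 16(2005), 120–145.

[3] E.G. Birgin and J.M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[4] V.D. Blondel, O. Bournez, P. Koiran and J.N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62(2001), 442–462.

[5] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, New York, 1998.

[6] J.V. Burke and S.P. Han, *A robust sequential quadratic programming method*, Math. Program., 43(1989), 277–303.

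[7] R.M. Chamberlain, *Some examples of cycling in variable metric methods for constrained minimization*, Math. Program., 16(1979), 378–383.

[8] J. Fearnley and R. Savani, *The complexity of the simplex method*, Proc. ACM Symposium on Theory of Computing, 2015.

[9] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim., 17(2006), 259–286.

[10] P.W. Goldberg, C.H. Papadimitriou and R. Savani, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Trans. Econ. Comput., 1(2013).

[11] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49(1952), 263–265.

[12] X. Liu, G. Perakis and J. Sun, *A robust SQP method for mathematical programs with linear complementarity constraints*, Comput. Optim. Appl., 34(2006), 5–33. Statements are cited from the preprint version.

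[13] M.L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.

[14] A. Nurkanović, *Local convergence results for sequential quadratic programming with complementarity constraints*, arXiv:2604.18192, 2026.

[15] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25(2000), 1–22.

[16] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11(2001), 918–936.

[17] H.T. Siegelmann and E.D. Sontag, *On the computational power of neural nets*, J. Comput. System Sci., 50(1995), 132–150.

[18] A. Wächter and L.T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88(2000), 565–574.
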